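# Ranking as a Constraint: How Many Mistakes of the Crowd Can a Leaderboard Repair?

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighted majority voting is the optimal way to aggregate independent crowd workers when only their responses are observed. Li et al. (2020) proposed also requiring that the aggregated answers reproduce the ranking of the workers, and found in experiments that this helps. We determine how many mistakes a ranking can repair. For every profile of accuracies bounded away from 0 and 1, an explicit capacity gives the answer up to a constant factor. When near-ties are rare, a ranking with $T$ tied pairs in expectation removes all mistakes of the vote if there are at most of order $T^2$, and only a vanishing fraction if there are many more. A short sequence of linear programs attains this limit. When near-ties are abundant, we find the sharp threshold and show that the transition is all-or-nothing. For $N$ evenly matched workers, the ranking is as good as the numerical scores up to $N^2$ questions and remains useful up to $N^4$ questions.

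## 1 Introduction

Crowd workers make mistakes, so a requester usually gives each question to many workers and aggregates their responses. If the workers are independent and their accuracies are known, weighted majority voting (WMV) minimizes the expected number of wrong answers. On difficult tasks this number can still be large, and reducing it requires information beyond the responses.

Li et al. (2020) obtained such information from worker performance. Their *performance constraint* asks for answers under which every worker receives his or her known score. They proved that it identifies the answers to $M$ binary questions once there are about $M\ln M$ workers. They also introduced a variant that retains only the *ranking* of the workers. Combined with statistical aggregation, this variant did best in most of their experiments, but it came without a guarantee.

| | Question 1 | Question 2 | Question 3 |
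|---|---|---|---|
| Worker 1 | Yes | Yes | Yes |
| Worker 2 | Yes | Yes | No |
| Worker 3 | Yes | No | No |

Figure 1: Every true answer is Yes. The majority errs on question 3, and the ranking $1>2>3$ exposes the mistake.

Figure 1 shows how a ranking can help. The majority's answers would place worker 2 above worker 1, so they cannot all be correct. On a long test, however, the responses already reveal most of the ranking. A comparison is informative only if the two scores are so close that the doubtful questions could reverse it.

In this paper, we ask how many mistakes of WMV the true ranking can repair. A rough count suggests the answer. If WMV makes $\mu$ mistakes, each score is uncertain by about $\sqrt\mu$. If $T$ pairs of workers are tied, about $T\sqrt\mu$ pairs are within this distance. When such pairs rarely overlap, each supplies about one bit. Repairing the vote turns out to take of order $\mu$ bits, so the limit should be $\mu\approx T^2$.

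We prove this as a case of a formula for all accuracy profiles (Theorem 1). We then find the sharp threshold when near-ties are abundant (Theorem 2) and give an efficient method (Theorem 3).

## 2 Problem Setting

There are $N$ workers and $M$ questions with $K$ options each. We identify an option with its one-hot vector. The true answers $g_j^*$ are independent and uniform. Given them, the responses $R=\{r_{ij}\}$ are independent. Worker $i$ is correct with probability $p_i\in[\delta,1-\delta]$ and chooses each wrong option with probability $q_i=(1-p_i)/(K-1)$. This is the generative model that Li et al. (2020) regularize. The parameters $p_i$ are known, but the realized scores are not.

A *key* $g$ assigns an option $g_j$ to each question, and a *fractional key* assigns a probability vector. The score of worker $i$ under $g$ is $S_i(g)=\sum_j r_{ij}^\top g_j$, and $S_i=S_i(g^*)$. An estimator sees $R$ and the *ranking* $Y=\{\operatorname{sgn}(S_i-S_{i'})\}_{i,i'}$, which includes ties.

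Put $w_i=\ln(p_i/q_i)$. Given $R$, the answers are independent with laws $\pi_j(a)\propto\exp(\sum_i w_i\,r_{ij}^\top a)$. WMV maximizes $\pi(g)=\prod_j\pi_j(g_j)$. Let $\mu$ be its expected number of mistakes, and let $\mathcal H=H(g^*\mid R)$ be the entropy left by the responses, in nats.

We fix $K\ge2$ and $\delta>0$ and consider any sequence of instances with $\mu\to\infty$. The accuracies may vary along the sequence. "With high probability" (w.h.p.) means with probability tending to one. Positive constants $c,C$ depend only on $K,\delta$ and may change from line to line.

## 3 Ranking Constraint

### 3.1 The Capacity of a Ranking

Call a fractional key $g$ *consistent* if, for all $i,i'$,

$$S_i=S_{i'}\ \Rightarrow\ S_i(g)=S_{i'}(g),\qquad S_i<S_{i'}\ \Rightarrow\ S_i(g)+1\le S_{i'}(g).\tag{1}$$

For a key, this says that it reproduces $Y$. Let $\hat g$ maximize $\pi$ over consistent keys. It is the hard-constraint form of ranking-based performance regularization.

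Divide the accuracy axis into consecutive *bands* of width $1/\sqrt M$. Let $m_i$ be the number of workers in the band of worker $i$, and put $\tau_i=\min\{1,m_i/\sqrt M\}$. Define

$$\Phi(k)=\sum_i\ln\bigl(1+\tau_i\sqrt k\bigr),\qquad D(k)=\sum_i\min\bigl\{1,\tau_i\sqrt k\bigr\}.$$

We call $\Phi=\Phi(\mu)$ the *capacity*. The quantity $D=D(\mu)\le2\Phi$ roughly counts the workers whose position is in doubt. Both functions are nondecreasing, and both are nonincreasing after division by $\sqrt k$.

**Theorem 1.** *There is a constant $\kappa$ with the following properties.*

*(a) If $\Phi\ge\kappa\mu$, then $\hat g=g^*$ w.h.p.*

*(b) Every estimator makes at least $\mu-\kappa\sqrt{\mu\Phi}-o(\mu)$ mistakes in expectation.*

**Theorem 2.** *Suppose that $D=o(\Phi)$, and fix $\varepsilon>0$.*

*(a) If $\mathcal H\le(1-\varepsilon)\Phi$, then $\hat g=g^*$ w.h.p.*

*(b) If $\mathcal H\ge(1+\varepsilon)\Phi$, then every estimator makes at least $(1-o(1))\mu$ mistakes in expectation.*

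### 3.2 Doubtful Questions and Close Workers

We state the claims used in the proofs here and prove them in the appendix.

**Tilted responses.** Condition on $g^*$. The *margin* of a wrong option $a$ is $V_{ja}=\frac12\ln(\pi_j(g_j^*)/\pi_j(a))$. Under the *tilted law* $Q$ for $(j,a)$, the workers respond independently. Worker $i$ chooses each of $g_j^*$ and $a$ with probability $\sqrt{p_iq_i}/B_i$ and every other option with probability $q_i/B_i$, where $B_i$ normalizes.

A *pattern* is a set $F$ of questions with a wrong option $a_j$ for each $j\in F$. Its *cost* is $\sum_{j\in F}|V_{ja_j}|$. Under $Q_F$, the questions of the pattern have their tilted laws and the others are unchanged.

**Groups.** Fix an integer $L\ge4$ and sort the workers by accuracy. Discard every $L$-th worker, choosing the offset so that the discarded workers carry at least $1/L$ of $\sum_iw_i^2$. Also discard every band that originally had fewer than $L$ workers.

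What remains of a band is a *group*. It retains a fraction at least $1-2/L$ of the band, so it has at least two members. We write $\tau$ for their common $\tau_i$. There are at most $2\sqrt M$ bands, so the discarded bands contribute at most $2L^2\sqrt k$ to $\Phi(k)$ and to $D(k)$.

**Claim 1.** *(i) If $f\ge0$ depends only on the responses of grouped workers to question $j$, then for every wrong option $a$ and integer $s$,*

$$E\bigl[f\,\mathbf 1\{s\le V_{ja}<s+1\}\bigr]\le C\sqrt L\,\frac{\mu}{M}\,e^s\,E_Qf.$$

*Moreover, $E\pi_j(a)\ge c\mu/M$.*

*(ii) We have $\mu\le\mathcal H\le C\mu$. For any set $U$ of questions, $-\sum_{j\in U}\ln\pi_j(g_j^*)$ has mean $\mathcal H_U=\mathcal H|U|/M$ and variance at most $C\mu$.*

*(iii) For a constant $C_0\ge1$, the event $\mathcal G=\{\sum_{j,a}(1+V_{ja}^2)\mathbf 1\{V_{ja}\le0\}\le C_0\mu\}$ holds w.h.p. The sum is over wrong options.*

The next claim handles groups with many near-ties.

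**Claim 2.** *Let a key $g$ choose the wrong options of a pattern $F$ of size $k$ and be arbitrary elsewhere. Fix all responses outside $F$. For every group $G$ and real $x$,*

$$E_{Q_F}\Bigl[\mathbf 1\{g\text{ and }g^*\text{ rank }G\text{ alike}\}\,e^{-\sum_{i\in G}|S_i-x|/\sqrt M}\Bigr]\le\Bigl(\frac{C}{\tau\sqrt k}\Bigr)^{|G|}.$$

**Reversed pairs.** For the analysis, let $\tilde S_i=S_i+u_i$, with independent $u_i$ uniform on $[0,1)$. For a fractional key $g$, put $\xi_i=S_i(g)-S_i$. If (1) holds for a pair with $\tilde S_i<\tilde S_{i'}$, then

$$\xi_i-\xi_{i'}\le(S_{i'}-S_i-1)_+\le\tilde S_{i'}-\tilde S_i.\tag{2}$$

Cut the line into *cells* of length $d=\eta\sqrt k$ and place worker $i$ at $\tilde S_i$. Two members of one group in one cell form a *reversed pair* if $\tilde S_i<\tilde S_{i'}$ and $\xi_i-\xi_{i'}\ge2d$. By (2), a consistent key has no reversed pair.

For a given collection of groups, let $Z(g)$ be the largest number of disjoint reversed pairs. Let $X$ be the number of workers who share a cell with another member of their group.

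**Claim 3.** *There are constants $\eta,\gamma,\varepsilon_0\in(0,1/2)$, independent of $L$, with the following property. Let $1\le k\le\gamma M$. Suppose that a fixed fractional key $g$ equals $g^*$ outside a pattern $F$ of size at most $M/2$, and that $\|g-g^*\|_1\le20k$ and $\|g-g^*\|_2^2\ge k/16$. Then, for any collection of groups,*

$$Q_F\bigl(Z(g)\le\varepsilon_0X\bigr)\le\exp\Bigl(-c\sum_G|G|\min\{1,\tau\sqrt k\}\Bigr).$$

**Claim 4.** *Let $L$ be a sufficiently large constant $L_0$. If the wrong answers of a key $g$ form the pattern $F$ of size $k$, then*

$$Q_F(g\text{ and }g^*\text{ rank every group alike})\le e^{C\sqrt k-c\Phi(k)}.$$

Write $\theta(k)=\sqrt{\mu\min\{k,\mu\}}$.

**Claim 5.** *Let $L=L_0$. To each pattern $F$ of size $k$, attach an event of $Q_F$-probability at most $\rho$ that depends only on the grouped workers' responses and the $u_i$. The probability that the event occurs for some such pattern of cost at most $x$ is at most $2^{-k}e^{2x+C\theta(k)}\rho$.*

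The last two claims serve the lower bounds.

**Claim 6.** $H(Y\mid R)\le\Phi+CD+C\sqrt\mu$.

**Claim 7.** *If an estimator makes $\mu'$ mistakes in expectation, then for every nonempty set $W$ of questions,*

$$\sqrt{\mu'}\ge\sqrt\mu-\sqrt{(M/|W|)\,I(g_W^*;Y\mid R)}.$$

### 3.3 Theoretical Justification

*Proof of Theorem 1.* A *competitor* is a consistent key $g\ne g^*$ with $\pi(g)\ge\pi(g^*)$. The margins of its wrong answers have nonpositive sum, so its cost is at most twice the sum of their negative parts. If it has $k$ wrong answers and $\mathcal G$ holds, Cauchy–Schwarz bounds this by $C\theta(k)$. Claims 4 and 5 give

$$P(\mathcal G,\text{ some competitor has }k\text{ wrong answers})\le2^{-k}e^{C\sqrt k}\,e^{C\theta(k)-c\Phi(k)}.\tag{3}$$

If $\Phi\ge\kappa\mu$, then $\Phi(k)\ge\kappa\theta(k)$ for all $k$. For large $\kappa$, the sum of (3) over $k\ge1$ is $O(e^{-\sqrt\mu})$. This proves (a).

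For (b), apply Claim 7 with $W$ the set of all questions. By Claim 6, $I(g^*;Y\mid R)\le C\Phi+C\sqrt\mu$. □

*Proof of Theorem 2.* By Theorem 1, Claim 1(ii) and passage to subsequences, we may assume that $\Phi/\mu$ has a positive finite limit. We first prove a stronger form of (a):

> (∗) If $\mathcal H_U\le(1-\varepsilon)\Phi$, then w.h.p. no competitor agrees with $g^*$ outside $U$.

Let $k_0=\lceil\zeta\mu\rceil$ for a small fixed $\zeta>0$. Comparing term by term gives $\Phi(k_0)\ge\Phi-O_\zeta(D)=(1-o(1))\Phi$. Hence, for $k\le k_0$,

$$\Phi(k)\ge\sqrt{k/k_0}\,\Phi(k_0)\ge(1-o(1))\,\zeta^{-1/2}(\Phi/\mu)\,\theta(k).$$

For small $\zeta$, inequality (3) excludes competitors with at most $k_0$ wrong answers.

For the remaining competitors, form groups with a fixed $L\ge8/\varepsilon$ and keep those with $\tau\sqrt\mu\ge1$. They contain at most $D$ workers. Let $x_G=Mp_i$ for one member $i$ of $G$. By Markov's inequality and Claim 1(ii), the event $\mathcal T$ that

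$$\sum_G\sum_{i\in G}\frac{|S_i-x_G|}{\sqrt M}\le\sqrt{D\Phi}\qquad\text{and}\qquad\prod_{j\in U}\pi_j(g_j^*)\ge e^{-(1-3\varepsilon/4)\Phi}$$

holds w.h.p. Draw $g'_j$ afresh from $\pi_j$ for $j\in U$, and put $g'_j=g_j^*$ elsewhere. On $\mathcal T$, each competitor in question is drawn with probability at least $e^{-(1-3\varepsilon/4)\Phi}$. The probability that $\mathcal T$ holds and one exists is therefore at most

$$e^{(1-3\varepsilon/4)\Phi}\,P(\mathcal T,\ g'\text{ is consistent and has at least }k_0\text{ wrong answers}).\tag{4}$$

Condition on $g^*$ and $g'$. The questions remain independent. Where $g'_j=a\ne g_j^*$, the responses have density $\pi_j(a)/E\pi_j(a)$ relative to their original law. Since $\pi_j(a)\le\min\{1,e^{-2V_{ja}}\}$, Claim 1(i) shows that the grouped responses have density at most $C\sqrt L$ relative to $Q$.

Let $F$ consist of the first $k_0$ such questions. Condition on all other responses and apply Claim 2 to each group. The probability in (4) is at most

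$$(C\sqrt L)^{k_0}e^{\sqrt{D\Phi}}\prod_G\Bigl(\frac C{\tau\sqrt{k_0}}\Bigr)^{|G|}\le\exp\Bigl(\zeta\mu\ln(C\sqrt L)-(1-2/L)\Phi+o(\Phi)\Bigr).$$

Here we used $\ln(1+y)\le(\ln y)_++\min\{1,y\}$. For small $\zeta$, expression (4) tends to zero. This proves (∗), and hence (a).

For (b), fix a small $\varepsilon'>0$ and take a largest $U$ with $\mathcal H_U\le(1-\varepsilon')\Phi$. Its complement $W$ has $|W|\ge\varepsilon M/(1+\varepsilon)$. By (∗), $g^*$ is w.h.p. recovered from $(R,g_W^*,Y)$. By Claim 1(ii), its conditional probability given $(R,g_W^*)$ is w.h.p. at most $e^{-(1-2\varepsilon')\Phi}$.

Given $(R,g_W^*)$, at most $e^{(1-3\varepsilon')\Phi}$ rankings have probability at least $e^{-(1-3\varepsilon')\Phi}$. Among the keys decoded from them, those of probability at most $e^{-(1-2\varepsilon')\Phi}$ have total probability $o(1)$. Thus $Y$ is w.h.p. not one of these rankings, and

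$$H(Y\mid R,g_W^*)\ge(1-3\varepsilon'-o(1))\Phi.$$

Claim 6 now gives $I(g_W^*;Y\mid R)\le(3\varepsilon'+o(1))\Phi$. Apply Claim 7 and let $\varepsilon'\to0$. □

## 4 Relaxation and Rounding

Computing $\hat g$ is an integer program. Following Li et al. (2020), we relax it to fractional keys. We then alternate between solving and rounding. Define

$$\omega_{ja}=\tfrac12\ln\frac{\max_b\pi_j(b)}{\pi_j(a)},\qquad\Omega(g)=\sum_{j,a}g_{ja}\,\omega_{ja}^2.$$

A *run* starts from the WMV key $h$ and a power of two $k\le M$. It repeats the following steps while $k\ge1$.

1. Minimize $\Omega(g)$ over consistent fractional keys with $\|g-h\|_1\le2k$. Abandon the run if there is none.
2. Replace each $h_j$ by an option of largest weight in $g_j$, and halve $k$.

Perform a run for every starting value, and return the consistent final key with the largest $\pi$. This takes $O(\log^2M)$ linear programs.

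**Theorem 3.** *There is a constant $\kappa'$ such that the method returns $g^*$ w.h.p. whenever $\kappa'\mu\le\min\{D,M\}$.*

*Proof.* On $\mathcal G$, WMV makes at most $C_0\mu$ mistakes and $\Omega(g^*)\le C_0\mu$. We show that w.h.p., for every power of two $k\le2C_0\mu$ and every consistent fractional key $g$,

$$\Omega(g)\le C_0\mu\ \text{ and }\ \|g-g^*\|_1\le4k\quad\Longrightarrow\quad\|g-g^*\|_2^2<k/4.\tag{5}$$

This suffices. If $h$ has at most $k$ mistakes, then $g^*$ is feasible in step 1, so (5) applies to the optimum. Each wrongly rounded question contributes at least $1/2$ to $\|g-g^*\|_2^2$, so the next $h$ has fewer than $k/2$ mistakes. The run that starts in $[C_0\mu,2C_0\mu)$ therefore ends at $g^*$, and Theorem 1(a) ensures that this key is selected.

Suppose that $\mathcal G$ holds and $g$ violates (5). Use all groups for $L=L_0$. Let $\ell$ be a large constant, and let each $g'_j$ be the average of $\ell$ independent one-hot samples from $g_j$.

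The key $g$ puts total weight at most $2k$ on wrong options. Taking expectations over the sampling only,

$$E\|g'-g^*\|_1\le4k,\qquad E\|g'-g\|_2^2\le4k/\ell,\qquad\operatorname{Var}S_i(g')\le2k/\ell.$$

Since $V_{ja}=\omega_{ja}-\omega_{jg_j^*}$, Cauchy–Schwarz gives

$$E\sum_j\sum_{a\ne g_j^*}g'_{ja}|V_{ja}|\le\sqrt{2k\,(\Omega(g)+\Omega(g^*))}\le C\sqrt{k\mu}.$$

By (2), each reversed pair of $g'$ contains a worker, counted by $X$, with $|S_i(g')-S_i(g)|\ge d/2$. Chebyshev's inequality gives $EZ(g')\le8X/(\ell\eta^2)$.

Apply Markov's inequality four times, each with failure probability at most $1/5$. For large $\ell$, some outcome $g'$ satisfies

$$\|g'-g^*\|_1\le20k,\quad\|g'-g^*\|_2^2\ge k/16,\quad\sum_j\sum_{a\ne g_j^*}g'_{ja}|V_{ja}|\le C\sqrt{k\mu},\quad Z(g')\le\varepsilon_0X.$$

Let $F$ be the set on which $g'$ differs from $g^*$, and let $a_j$ be the first wrong option of positive weight. This pattern has size at most $10\ell k$ and cost at most $C\ell\sqrt{k\mu}$. Each pattern arises from at most $K^{\ell|F|}$ possible keys $g'$.

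For large $\kappa'$, we have $k\le\gamma M$ and $|F|\le M/2$. By Claims 3 and 5, summed over the sizes of $F$, such a $g'$ exists with probability at most

$$\exp\bigl(C_\ell\sqrt{k\mu}-cD(k)\bigr).$$

Finally, $D(k)\ge\min\{1,\sqrt{k/\mu}\}\,D\ge c\kappa'\sqrt{k\mu}$. For large $\kappa'$, the sum of these bounds over $k$ tends to zero. □

## 5 Consequences

### 5.1 How Much Are Ties Worth?

Let $T$ be the expected number of pairs of workers with equal scores.

**Corollary 1.** *For every crowd, if $T^2=o(\mu)$, then every estimator makes at least $(1-o(1))\mu$ mistakes in expectation. Conversely, suppose that $\tau_i\sqrt\mu\le1$ for all $i$ and that $\mu\le cT^2$ for a small constant $c$. Then the method of Section 4 returns $g^*$ w.h.p.*

*Proof.* Let $m_b$ be the size of band $b$, and put $A=\sum_bm_b^2/\sqrt M$. Two workers in one band tie with probability at least $c/\sqrt M$. Workers in bands $b,b'$ tie with probability at most $Ce^{-|b-b'|}/\sqrt M$. Bands of size one contribute at most 2 to $A$. Hence $cT\le A\le C(T+1)$.

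We always have $\Phi\le A\sqrt\mu$, so Theorem 1(b) gives the first statement. Under the hypotheses of the second, $D=A\sqrt\mu$. Also $m_b^2\le M/\mu$, so $M/\mu\ge A/2\to\infty$. Theorem 3 applies. □

### 5.2 How Long Can the Test Be?

Call a crowd *evenly matched* if all but $o(N)$ of its accuracies lie in an interval of length $O(1/\sqrt M)$. Examples are identical workers and a few experts among many guessers. Let $M=N^a$ with fixed $a>1$. Substitution into Theorems 1–3 gives Table 1.

| Test length | Threshold for exact recovery | Reached by linear programs |
|---|---|---|
| $1<a\le2$ | $\mathcal H\sim\frac12N\ln N$ (all-or-nothing) | $\mu\le cN$ |
| $2<a<3$ | $\mathcal H\sim\frac{3-a}2N\ln N$ (all-or-nothing) | $\mu\le cN$ |
| $3\le a<4$ | $\mu=\Theta(N^4/M)$ | $\mu\le cN^4/M$ |
| $a\ge4$ | only $o(\mu)$ mistakes can be removed | none |

Table 1: The value of the ranking of an evenly matched crowd. Constants may depend on the constant in the interval length.

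In the first row, the numerical scores would not raise the threshold. Each has expected conditional variance at most $\mu$, so their entropy given $R$ is at most $\frac N2\ln\mu+O(N)$. The proof of Theorem 2(b) then applies with the scores in place of $Y$.

The last row holds for every crowd. The proof of Claim 1 also gives $\mu\le CM\exp(-c\sum_iw_i^2)$. A ranking can therefore remove a constant fraction of the mistakes only on difficult tasks, where $\sum_iw_i^2=O(\ln N)$.

## 6 Related Work

Our response model is the one-coin case of Dawid and Skene (1979). Li and Yu (2014) bounded the error of weighted voting, and Gao et al. (2016) found the optimal error exponent. These results concern the responses alone and describe our baseline $\mu$.

The closest work is Li et al. (2020), from which we take the ranking constraint, its combination with a likelihood, and the use of fractional keys. Numerical accuracy constraints also underlie the methods of Balsubramani and Freund (2015) and Arachie and Huang (2021), and An and Dasgupta (2024) analyzed the consistency of the former approach. Whitehill (2019) studied what a reported AUC reveals about labels. Zheng (2015) showed that an attacker who submits adaptively can exploit a leaderboard showing only ranks. Here the workers answer once and the requester does not choose their responses. We know of no earlier recovery threshold for their ranking.

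When all workers guess, exact scores give coin weighing [Erdős and Rényi, 1963] and a relative of the pooled data problem [El Alaoui et al., 2019; Scarlett and Cevher, 2017]. For $K=2$, Theorem 2 shows that the classical $2M/\log_2M$ measurements suffice even when only their order is reported. All-or-nothing transitions were established for sparse regression by Reeves et al. (2019) and for a class of noiseless channels by Niles-Weed and Zadik (2021). In those models the design is independent of the truth, and the observations are independent given the truth. Neither property holds here in general. Revealing part of the truth to obtain a converse is in the spirit of area arguments in coding theory [Méasson et al., 2008].

Nguyen et al. (2011) used linear programming to approximate a real vector from the order of its linear measurements. Close pairs of workers resemble one-bit measurements with random thresholds [Dirksen and Mendelson, 2021]. Baraniuk et al. (2017) halved the reconstruction error in stages by choosing new thresholds adaptively, whereas our stages reuse one ranking. The sampling step in Theorem 3 is Maurey's empirical method [Pisier, 1981].

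## 7 Conclusion

We determined, up to a constant factor, how many mistakes of weighted majority voting a worker ranking can repair completely. With rare near-ties, the answer is the square of the number of ties, and linear programming attains it. With abundant near-ties, the transition is sharp and all-or-nothing.

The exact constant in the first case remains open, as does the logarithmic gap between our efficient method and the threshold in the second. Our analysis assumes independent workers, known model parameters, and the true ranking on the main questions.

## A Proofs

We use the standard local estimates for a binomial variable with between $M/2$ and $M$ trials and success probability in $[\delta,1-\delta]$. Its mass at distance $x$ from the mean is at most $CM^{-1/2}e^{-2x/\sqrt M}$. For bounded $x/\sqrt M$ and large $M$, this mass is at least a positive constant times $M^{-1/2}$.

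*Proof of Claim 1.* Put $B=\prod_iB_i$, $\sigma^2=1+\sum_iw_i^2$ and $\alpha=B/\sigma$. Note that $B_i=1-(\sqrt{p_i}-\sqrt{q_i})^2\le e^{-cw_i^2}$. The original law of question $j$ has density $Be^{V_{ja}}$ relative to $Q$.

Under $Q$, the margin is a sum of independent, centered, bounded terms with variances of order $w_i^2$. By the Berry–Esseen theorem, the sum over discarded workers falls in any unit interval with probability at most $C\sqrt L/\sigma$. Conditioning on the grouped workers proves the first inequality of (i), with $\alpha$ in place of $\mu/M$.

The same theorem, or Chebyshev's inequality when $\sigma$ is bounded, gives $Q(|V_{ja}|\le C)\ge c/\sigma$. Since $1-\pi_j(g_j^*)\ge(1+e^{2V_{ja}})^{-1}$, we obtain $E[1-\pi_j(g_j^*)]\ge c\alpha$. In the other direction,

$$1-\pi_j(g_j^*)\le-\ln\pi_j(g_j^*)\le\sum_{a\ne g_j^*}\ln(1+e^{-2V_{ja}}).$$

The right side has first and second moments at most $C\alpha$, by the first inequality with $f=1$ and $L=4$. The same holds for $\sum_a(1+V_{ja}^2)\mathbf 1\{V_{ja}\le0\}$.

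Finally, $E[1-\pi_j(g_j^*)]=E[1-\sum_a\pi_j(a)^2]$ lies between $\mu/M$ and $2\mu/M$. Thus $\mu/M$ and $\mathcal H/M$ are both of order $\alpha$. Symmetry among wrong options, independence of the questions and Chebyshev's inequality give the remaining statements. □

*Proof of Claim 2.* For $i\in G$ and $j\in F$, reveal whether $r_{ij}\in\{g_j,g_j^*\}$. Let $k_i$ count the questions where this holds. The sums $S_i+S_i(g)$ are now determined. If two vectors have the same ranking, so does their sum. Hence, on the event in the claim, $(S_i)_{i\in G}$ has a ranking that is already determined.

Conditionally, the $S_i$ are independent shifts of $\operatorname{Bin}(k_i,1/2)$ variables. Each score vector has probability at most $\prod_i(1+k_i)^{-1/2}$. With $n=|G|$, this bound has expectation at most $(C/\sqrt k)^n$.

Suppose that the determined ranking has $l\le n$ levels. A vector with this ranking is specified by an increasing sequence of $l$ integers. The weights $e^{-\sum_i|S_i-x|/\sqrt M}$ of all such vectors therefore sum to at most $(C\sqrt M)^l/l!$. Since $\sqrt M\le2n/\tau$ and $n^l/l!\le e^n$, this is at most $(C/\tau)^n$. □

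*Proof of Claim 3.* Workers are independent under $Q_F$. Consider a group of size $n$.

Every option has probability at least $c$, and the entries of $g_j-g_j^*$ sum to zero. Thus $r_{ij}^\top(g_j-g_j^*)$ has variance at least $c\|g_j-g_j^*\|_2^2$ and absolute value at most $\|g_j-g_j^*\|_2$. It follows that $\operatorname{Var}\xi_i\ge ck$ and that the fourth central moment is at most $C(\operatorname{Var}\xi_i)^2$. Apply the Paley–Zygmund inequality to the positive and negative parts of $\xi_i-E\xi_i$. For small $\eta$, each exceeds $2d$ with probability at least $c$.

The response probabilities are Lipschitz in $p_i$. Within the group, the means $E\xi_i$ are therefore within $Ck/\sqrt M$ of a common value $\beta$. This is at most $d$ for small $\gamma$. Likewise, the means $ES_i$ are within $C\sqrt M$ of a common value $x$.

Call $i$ a *riser* if it lies in the lower half of its cell and $\xi_i\ge\beta+d$. Call it a *faller* if it lies in the upper half and $\xi_i\le\beta-d$. A riser and a faller in one cell form a reversed pair.

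By Chebyshev's inequality, each condition on $\xi_i$ still has probability at least $c$ if we also require the score on $F$ to be within $C\sqrt M$ of its mean. The score outside $F$, plus $u_i$, is independent of these events. Its density is at least $c/\sqrt M$ in the relevant range and at most $C/\sqrt M$ everywhere. At least $\sqrt M/d$ cells lie within $2\sqrt M$ of $x$. In each of them, every member is thus a riser with probability at least $cd/\sqrt M$, and likewise a faller.

Put $\lambda=nd/\sqrt M$. If such a cell has $n_+$ risers and $n_-$ fallers, then

$$Ee^{-\min\{n_+,n_-\}}\le e^{-c\min\{\lambda,\lambda^2\}}.$$

For large $\lambda$, this follows from $Ee^{-n_+}+Ee^{-n_-}\le2e^{-c\lambda}$. For bounded $\lambda$, one half of the group supplies a riser and the other a faller with probability at least $c\lambda^2$.

Occupancy counts of independently placed balls are negatively associated [Dubhashi and Ranjan, 1998]. In particular, take nonnegative functions of disjoint sets of counts, all increasing or all decreasing. The expectation of their product is at most the product of their expectations. Multiplying over cells gives $Ee^{-Z}\le e^{-cn\min\{1,\lambda\}}$ for this group.

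We also have $Ee^X\le e^{Cn\min\{1,\lambda\}}$. For $\lambda\ge1$, use $X\le n$. Otherwise, a cell with expected occupancy $\lambda'\le C\lambda$ contributes a factor at most $1+\sum_{l\ge2}(e\lambda')^l/l!\le e^{C\lambda\lambda'}$, and the values $\lambda'$ sum to $n$.

Multiply these bounds over the groups, noting that $\min\{1,\lambda\}$ is of order $\min\{1,\tau\sqrt k\}$. For small $\varepsilon_0$, the claim follows from

$$Q_F(Z\le\varepsilon_0X)\le Ee^{(\varepsilon_0X-Z)/2}\le(Ee^X)^{\varepsilon_0/2}(Ee^{-Z})^{1/2}.\qquad\square$$

*Proof of Claim 4.* Since the groups are independent, it suffices to bound the probability for each by $(1+\tau\sqrt k)^{-c|G|}$.

With $x$ as in the preceding proof, Hoeffding's inequality gives $E\exp(\sum_{i\in G}|S_i-x|/\sqrt M)\le C^{|G|}$. By Claim 2 and Cauchy–Schwarz, the probability is at most $(C/(\tau\sqrt k))^{|G|/2}$. This suffices when $\tau\sqrt k$ exceeds a large constant $C_1$.

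Otherwise, $k\le C_1^2\max\{1,M/L_0^2\}\le\gamma M$ for large $L_0$ and $M$. Ranking the group alike forces $Z=0$, so Claim 3 gives the bound. □

*Proof of Claim 5.* Apply Claim 1(i) to each question of the pattern. For its attached event $\mathcal E$,

$$P(\text{cost}\le x,\ \mathcal E)\le e^{2x}E\bigl[e^{-2\,\mathrm{cost}}\mathbf 1_{\mathcal E}\bigr]\le e^{2x}(C\mu/M)^k\rho.$$

There are at most $(KM)^k/k!$ patterns. Now use $y^k/k!\le\min\{e^y,e^{2\sqrt{ky}}\}$ with $y=2CK\mu$. □

*Proof of Claim 6.* The sum $\sum_j(1-\max_a\pi_j(a))$ has mean $\mu$ and variance at most $\mu$. It exceeds $2\mu$ with probability at most $1/\mu$. For each value of $R$, the entropy of $Y$ is at most that of $g^*$, which has second moment at most $C\mu^2$ by Claim 1(ii). These exceptional values of $R$ therefore contribute at most $C\sqrt\mu$.

For any other $R$, each $S_i$ is a sum of independent indicators with total variance at most $2\mu$. Put $t=\lceil\sqrt\mu\rceil$ and $\bar S_i=E[S_i\mid R]$. Bernstein's inequality gives

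$$P(|S_i-\bar S_i|\ge x\mid R)\le Ce^{-cx/t}.\tag{6}$$

Unconditionally, the scores are independent binomials and $t\le2\sqrt M$. For distinct workers in bands $b,b'$, the local estimates give

$$Ee^{-c|S_i-S_{i'}|/t}\le C\sqrt{\mu/M}\,e^{-c'|b-b'|},\tag{7}$$

where $C$ and $c'>0$ may depend on $c$.

Let $m_b$ be the size of band $b$, and let $D_b=m_b\min\{1,m_b\sqrt{\mu/M}\}$, so that $\sum_bD_b=D$. Call a worker or band *crowded* if $\tau\sqrt\mu\ge1$. At most $D$ workers are crowded. We describe $Y$ in four stages.

1. Reveal $\lfloor S_i/t\rfloor$ for every crowded worker. By (6), this costs at most $CD$.

2. Reveal $S_i$ for every worker with $\tau_i=1$. Each costs at most $\ln t\le\ln(1+\tau_i\sqrt\mu)$.

3. Insert the other crowded workers into the ranking one at a time. Worker $i$ has at most $2n_i$ possible positions, where $n_i$ counts the crowded workers with the same value in stage 1. If $i$ is in band $b$, then (7) gives
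$$En_i\le(1+\tau_i\sqrt\mu)\Bigl(1+C\sum_{b'\text{ crowded}}\frac{m_{b'}}{m_b}e^{-c|b-b'|}\Bigr).$$
By Jensen's inequality and $\ln(1+y)\le y$, stages 2 and 3 together cost at most $\Phi+CD$.

4. Reveal every comparison involving an uncrowded worker. By (6), its entropy given $R$ is at most $Ce^{-c|\bar S_i-\bar S_{i'}|/t}$. By (6) and Jensen's inequality, this is at most $CE[e^{-c|S_i-S_{i'}|/t}\mid R]$. If $b$ is uncrowded, then $m_bm_{b'}\sqrt{\mu/M}\le D_b+D_{b'}$. Hence (7) bounds the cost of this stage by $C\sum_{b,b'}(D_b+D_{b'})e^{-c|b-b'|}\le CD$. □

*Proof of Claim 7.* By symmetry, $\iota=I(g_j^*;Y\mid R)$ does not depend on $j$. The answers are independent given $R$, so $|W|\iota\le I(g_W^*;Y\mid R)$.

Let $P$ be the law of $(R,Y,g_j^*)$, and let $P'$ be the law obtained by redrawing $g_j^*$ from $\pi_j$. Then $\mathrm{KL}(P\|P')=\iota$. Under $P'$, the event $\mathcal E$ that the estimator errs on question $j$ has probability at least $\mu/M$. The Hellinger bound

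$$\bigl(\sqrt{P(\mathcal E)}-\sqrt{P'(\mathcal E)}\bigr)^2\le\mathrm{KL}(P\|P')$$

gives $\sqrt{P(\mathcal E)}\ge\sqrt{\mu/M}-\sqrt\iota$ for every $j$, and the claim follows. □
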